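# The number of items needed for the convergence of multi-target regression with unknown units and exchangeable residues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank-$r$ multi-target linear regression when the number $m$ of items is fixed and the number $d$ of independent targets grows. Each target has its own unknown unit and its own unknown residue distribution, exchangeable across items. Under a signal condition and an upper bound on the residue densities, the space of common patterns can be estimated from z-scores at the optimal rate $d^{-1/2}$, for every full-rank design, as soon as $m\ge r+4$. This number is sharp. With fewer items, almost every pattern space is confounded with all its neighbours, and no estimator converges under the same hypotheses. For patterns in general position and $m\ge 2r+3$, the density bound can be dropped, and no moment is required. In rank one, both numbers equal five. In contrast, the estimator that maximizes the sum of squared correlations can fail to converge for every $m\ge3$.

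**Key words.** multi-target linear regression; reduced-rank regression; incidental parameters; exchangeability; identifiability

## 1. Introduction

We consider the following estimation problem. One observes $n$ regressors and $d$ target variates on the same $m$ items. Up to residues, the centred targets lie in an unknown $r$-dimensional subspace $U$ of the span of the regressors, where $r<n$ is given. The targets may be participants or sensors, and nothing is known about their units or the signs of their loadings. Can one recover $U$ by adding targets while keeping the same items?

Courrieu [6] raised this question in rank one. He normalized the targets, maximized the sum of their squared correlations with one fitted pattern, and argued that the estimate converges as $d\to\infty$. He left open the behaviour of other reduced-rank regressions [13]. His argument postulates that the residues are white *after* normalization. Normalization does not preserve whiteness, and we show in Section 5 that it can create a bias which no number of targets removes. The question is therefore whether any method converges. It is an incidental parameter problem [17], since each target brings a loading, a unit and a residue distribution.

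The closest results concern factor models in short panels. Principal components of the raw targets converge for fixed $m$ under spherical errors and moment conditions [2, 5]; after centring, $r+2$ items suffice. Fortin, Gagliardini and Scaillet [8] allow non-spherical errors and unequal variances, but still need moments and control of the relative scales. He, Kong, Yu and Zhang [11] dispense with moments by using spatial signs, for elliptical data with both dimensions growing. Standardization is also known to disturb the estimation of the number of factors [10]. None of these results covers a fixed number of items with arbitrary units and non-elliptical residues.

We answer the question for independent targets with exchangeable residues, exchangeability being the assumption behind the permutation tests of [6]. The precise hypotheses are in Section 2: H1 (independence and exchangeability), H2 (enough signal where the residues have positive density), and H3 (a density bound).

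- If $m\ge r+4$, an estimator based on z-scores has mean squared error $O(1/d)$ under H1–H3 (Theorem 1).
- If $m\ge2r+3$ and $U$ is in general position, H1–H2 suffice, and the estimator also tolerates corrupted targets (Theorem 2).
- If $m\le r+3$, no estimator converges under H1–H3, even with access to the raw targets (Theorem 3). For almost every $U$, a single distribution of z-scores is compatible with $U$ and with all nearby spaces.

The counterexamples have Gaussian tails, so principal components would converge on them if the units were known. In this sense, not knowing the units costs exactly two items.

Several ideas are borrowed. Cyclically permuted contrasts were used by Lei and Bickel [15] to build exact tests. Eliminating incidental parameters by signs or exact moment restrictions follows Manski [16] and Bonhomme [3]. The number $2r+3$ is the count of Anderson and Rubin [1] for $r$ factors and an intercept. Proving non-identification by convex separation follows Chamberlain [4], and the logarithmic transform of Section 4 comes from convex geometry [14].

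A prime denotes transposition, and matrix norms are operator norms. We write $V$ for the space of vectors of $\mathbb R^m$ with zero sum. For a set $I$ of items, $V_I$ is the subspace of $V$ supported on $I$, and $P_I$ is the orthogonal projector on $V_I$. Permutations are identified with their matrices. Positive constants $c,C$ may change from line to line.

## 2. Statistical model

Let $X\in\mathbb R^{m\times n}$ be the centred regressor matrix, of rank $n$, with $1\le r<n\le m-1$. The centred and normalized targets are
$$Y_k=f_k+\xi_k,\qquad T_k=Y_k/\|Y_k\|,\qquad k=1,\dots,d, \tag{1}$$
with $T_k=0$ if $Y_k=0$. Here $\xi_k\in V$ is the residue and $f_k=X\Omega\alpha_k$. The matrix $\Omega\in\mathbb R^{n\times r}$ has rank $r$, and the loadings $\alpha_k\in\mathbb R^r$ may be fixed or random.

We estimate the projector $P$ on the *pattern space* $U=\operatorname{col}(X\Omega)$. In rank one, this determines the common regression vector up to a factor. We write $\bar{\mathrm E}\,g(f,\xi)=d^{-1}\sum_k\mathrm E\,g(f_k,\xi_k)$, and $\overline{\Pr}$ for the corresponding average probability.

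**H1.** The pairs $(f_k,\xi_k)$ are independent, and $(f_k,\pi\xi_k)$ has the same law as $(f_k,\xi_k)$ for every permutation $\pi$.

**H2.** Given $f_k$, the law of $\xi_k$ is at least $\gamma_k$ times the uniform probability on the ball $\{y\in V:\|y\|\le2\|f_k\|\}$, where $\gamma_k=\gamma_k(f_k)\in[0,1]$ and $\gamma_k(0)=0$. For some $\kappa>0$,
$$\bar{\mathrm E}\big[\gamma\,(v'f)^2/\|f\|^2\big]\ge\kappa\|v\|^2\qquad\text{for all }v\in U,$$
terms with $f_k=0$ being counted as zero.

**H3.** After each pair $(f_k,\xi_k)$ is multiplied by a suitable unknown positive constant, $\bar{\mathrm E}\|f\|^2\le K$, and the conditional density of $\xi_k$ given $f_k$ is at most $K(1+\|y\|)^{-m}$ on $V$.

All three hypotheses are unaffected by changing the unit of each target. Hypothesis H2 only concerns a fraction of the targets, and the others may be irrelevant.

For example, suppose that in suitable units the loadings are fixed and bounded, with non-degenerate average second moment, and that the uncentred residues are i.i.d. with a common positive continuous density. Then H1–H2 hold, even for Cauchy residues. If the density is $O(|x|^{-m})$, then H3 holds too. No symmetry is assumed.

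## 3. Problem solution with at least $r+4$ items

### 3.1. Estimating equations

Assume $m\ge r+4$. A *block* is a set $I$ of $r+2$ items. For each block, fix a set $I^+\supset I$ with two more items, and put
$$\tau(y)=\|(P_{I^+}-P_I)y\|.$$
Let $\mathcal G_I$ consist of the following functions on $\mathbb R\times V$:
$$g(x,y)=\mathbf 1\{|x|>\lambda\tau(y)\}\quad(\lambda\ge0),\qquad g(x,y)=\operatorname{sgn}(x)\operatorname{sgn}(s'y)\quad(s\in V_{I^c}).$$
They are homogeneous of degree zero, and they depend on $y$ only through $y-P_Iy$.

Let $\pi$ be a cycle of length $r+2$ on $I$. Then $\mathrm{Id}-\pi$ is invertible on $V_I$. For a unit vector $u\in V_I$, let $t\in V_I$ solve $t-\pi t=u$, and define
$$\Delta_{\pi,g}(u)=\frac1d\sum_{k=1}^d\big[g(t'T_k,T_k)-g((\pi t)'T_k,T_k)\big].$$
Put $D_I(u)=\sup_{\pi,g}|\Delta_{\pi,g}(u)|$ and $\delta_I(u)=\sup_{\pi,g}|\mathrm E\Delta_{\pi,g}(u)|$.

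**Lemma 1.** *Under H1,*
$$\mathrm E\Delta_{\pi,g}(u)=\bar{\mathrm E}\big[g(t'Y,Y)-g(t'Y-u'f,Y)\big]. \tag{2}$$
*In particular, $\delta_I(u)=0$ if $u\perp U$. Moreover, $\varepsilon=\sup_{I,u,\pi,g}|\Delta_{\pi,g}(u)-\mathrm E\Delta_{\pi,g}(u)|$ satisfies $\mathrm E\varepsilon^2\le C/d$, where $C$ depends only on $m$.*

*Proof.* By homogeneity, we may replace $T_k$ with $Y_k$. In the second term of $\Delta$, replace $\xi$ with $\pi\xi$. This leaves $Y-P_IY$ unchanged and turns $(\pi t)'Y$ into $(\pi t)'f+t'\xi=t'Y-u'f$, which gives (2).

Each function $y\mapsto g(t'y,y)$ is the indicator of the positivity set of a quadratic form, or a difference of two such indicators. These sets form a Vapnik–Chervonenkis class of dimension at most $m^2$. The bound on $\varepsilon$ is the standard maximal inequality for such classes [18, Theorem 2.14.1], whose symmetrization and chaining proof does not require identical distributions. □

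Call a block *informative* if $P_I$ is injective on $U$. In that case $V_I\cap U^\perp$ is a line. Let $u_I$ be a unit vector on it.

These vectors span $V\cap U^\perp$. Indeed, choose a set $J$ of $r+1$ independent rows of $[\mathbf 1,X\Omega]$. Each block $J\cup\{l\}$ is informative, and its vector has a non-zero $l$th coordinate. This gives $m-r-1$ independent vectors.

Given estimates $\hat u_I$ for the retained blocks, let $\hat P$ project on the $r$ lowest eigenvectors of the quadratic form $\sum_I(\hat u_I'v)^2$ on $\operatorname{col}(X)$. If the retained blocks are exactly the informative ones, the Davis–Kahan inequality [7] gives
$$\|\hat P-P\|\le C\max_I\sin\angle(\hat u_I,u_I), \tag{3}$$
where angles are taken between lines and $C$ depends on $m$ and $U$.

### 3.2. The estimator and its consistency

The equations of Lemma 1 may have spurious roots, so we first locate the right one. For each block, put $x_k=P_IT_k/\tau(T_k)$, omitting terms with $\tau(T_k)=0$, and
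$$\hat A_I=\frac1d\sum_kx_kx_k'\,\mathbf 1\{\|x_k\|\le d^{1/8}\}.$$

1. Retain $I$ if the two smallest eigenvalues of $\hat A_I$ on $V_I$ differ by more than $\sqrt{\log d}$. Let $\tilde u_I$ be a unit eigenvector for the smallest one.
2. Let $\hat u_I$ minimize $D_I(u)$ over the unit vectors of $V_I$ with $\|u-\tilde u_I\|\le1/2$.
3. Form $\hat P$ as in Section 3.1.

The criterion takes finitely many values, so the minimum exists. Ties are broken by any measurable rule.

**Theorem 1.** *If $m\ge r+4$ and H1–H3 hold, then*
$$\mathrm E\|\hat P-P\|^2\le C/d,$$
*where $C$ depends only on $m$, $U$, $\kappa$ and $K$.*

*Proof.* Fix a block, write $\tau=\tau(Y)$, and define
$$Z=\frac{\|f\|+\|P_I\xi\|}{\tau},\qquad A_b=\bar{\mathrm E}\Big[\frac{P_Iff'P_I}{\tau^2}\mathbf 1\{Z\le b\}\Big].$$
These quantities do not depend on the units, so we may work in those of H3. Permuting the coordinates of $\xi$ within $I$ leaves $f$, $\tau$ and $Z$ unchanged.

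*Step 1: two inequalities.* Write $\xi=\xi_1+\xi_2$, where $\xi_1$ lies in the two-dimensional range of $P_{I^+}-P_I$ and $\xi_2$ is orthogonal to it. Given $f$ and $\xi_2$, the event $Z>b$ confines $\xi_1$ to a disc of radius at most $(\|f\|+\|\xi_2\|)/b$. Hence
$$\overline{\Pr}(Z>b)\le\frac C{b^2}\,\bar{\mathrm E}\int_{\mathbb R^{m-3}}\frac{(\|f\|+\|y\|)^2}{(1+\|y\|)^m}\,dy\le\frac C{b^2}. \tag{4}$$

For a lower bound on $A_b$, condition on $f\neq0$ and rescale so that $\|f\|=1$. As $\xi$ ranges over the ball of radius 2, the numerator of $Z$ is at most 3 and $Y$ covers the unit ball. Integration in polar coordinates in the plane of $\xi_1$ gives, for $b\ge36$,
$$\int_{\|y\|\le1}\tau(y)^{-2}\,\mathbf 1\{\tau(y)\ge3/b\}\,dy\ge c\log b.$$
By H2,
$$v'A_bv\ge c\log b\;\|Pv\|^2\qquad(v\in V_I). \tag{5}$$
For an informative block, $A_b$ therefore has kernel $\mathbb Ru_I$ in $V_I$, and its other eigenvalues are at least $c\log b$. For any other block, its kernel in $V_I$ has dimension at least two.

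*Step 2: the preliminary estimate.* Put $x=P_IY/\tau$, so that $\|x\|\le Z$. Averaging over the permutations of $I$ sends $P_I\xi$ to zero, and sends $P_I\xi\xi'P_I$ to a multiple of $P_I$. Thus, for some scalar $\sigma_b$,
$$\bar{\mathrm E}[xx'\mathbf 1\{Z\le b\}]=A_b+\sigma_bP_I.$$
Take $b=d^{1/8}$. By (4), the event $\{\|x\|\le b<Z\}$ contributes at most $C$ to $\mathrm E\hat A_I$. The summands of $\hat A_I$ are bounded by $d^{1/4}$. Hoeffding's inequality then shows that, outside an event of probability at most $Ce^{-c\sqrt d}$,
$$\|\hat A_I-A_b-\sigma_bP_I\|\le C\qquad\text{for all blocks.}$$
For $d$ large enough, (5) now implies that exactly the informative blocks are retained, and that $\|\tilde u_I-u_I\|\le1/2$ for a suitable sign of $u_I$. Consequently $u_I$ is feasible in the minimization, and every feasible $u$ satisfies $u'u_I\ge1/2$.

*Step 3: separation.* Let $I$ be informative. Let $u\in V_I$ be a unit vector at angle $\theta$ from $u_I$, with $\cos\theta\ge1/2$. Now let $b\ge36$ be a constant, to be chosen below.

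For a cycle $\pi$ and the corresponding $t$, put $h(x)=\min(x^2,b^2\|t\|^2)$. Since $h(x/\tau)=\int_0^{b\|t\|}2\lambda\,\mathbf 1\{|x|>\lambda\tau\}\,d\lambda$, equation (2) yields
$$\Big|\bar{\mathrm E}\Big[h\Big(\frac{t'Y}\tau\Big)-h\Big(\frac{t'Y-u'f}\tau\Big)\Big]\Big|\le Cb^2\delta_I(u). \tag{6}$$

On $\{Z\le b\}$, neither argument is truncated, and the bracket equals
$$\tau^{-2}(u'f)\big((t+\pi t)'f+2t'\xi\big).$$
The term containing $t'\xi$ averages to zero. This event therefore contributes $u'A_bQ_\pi u$, where $Q_\pi=(\mathrm{Id}+\pi)(\mathrm{Id}-\pi)^{-1}$ on $V_I$.

On $\{Z>b\}$, the bracket has absolute value at most $2b\|t\|\,|u'f|/\tau\le CbZ\sin\theta$. By (4), $\bar{\mathrm E}[Z\mathbf 1\{Z>b\}]\le C/b$. Hence
$$|u'A_bQ_\pi u|\le Cb^2\delta_I(u)+C\sin\theta, \tag{7}$$
with constants independent of $b$.

The maps $Q_\pi$ are skew-symmetric and non-zero. Their span is invariant under conjugation by the permutations of $I$. The second exterior power of the standard representation of a symmetric group is irreducible [9, Proposition 3.12], so they span all skew-symmetric maps of $V_I$. Applying this to $vu'-uv'$, for unit vectors $v\perp u$ in $V_I$, gives
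$$\max_\pi|u'A_bQ_\pi u|\ge c\,\|A_bu-(u'A_bu)u\|.$$
The square of the last norm is the variance of the eigenvalues of $A_b$, weighted by the squared coordinates of $u$ in an eigenbasis. The eigenvalue 0 has weight $\cos^2\theta$, and the others are at least $c\log b$. The norm is thus at least $c\log b\,\sin\theta\cos\theta$.

With (7), we obtain $Cb^2\delta_I(u)\ge(c\log b-C)\sin\theta$. A sufficiently large fixed $b$ gives
$$\delta_I(u)\ge c\sin\theta. \tag{8}$$

*Step 4: conclusion.* On the event of Step 2,
$$\delta_I(\hat u_I)\le D_I(\hat u_I)+\varepsilon\le D_I(u_I)+\varepsilon\le2\varepsilon. \tag{9}$$
Combine (3), (8) and Lemma 1. The exceptional event and the small values of $d$ are absorbed in $C$, since $\|\hat P-P\|\le1$. □

**Remark.** The order $1/d$ cannot be improved. If $f_k$ and $\xi_k$ are independent standard Gaussian vectors of $U$ and $V$, two spaces at distance $d^{-1/2}$ give samples with bounded Kullback–Leibler divergence, and the usual two-point bound applies.

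### 3.3. Removing the density bound

We say that $U$ is in *general position* if no non-zero vector of $U$ is constant on $r+1$ items. In rank one, this means that the pattern has distinct coordinates. All blocks are then informative. In the next theorem, every block is retained and $\hat u_I$ minimizes $D_I$ over the whole unit sphere of $V_I$.

**Theorem 2.** *Assume that $m\ge2r+3$, that $U$ is in general position, and that H1–H2 hold. If at most $\eta d$ targets are subsequently replaced by arbitrary vectors, then*
$$\mathrm E\|\hat P-P\|^2\le C\kappa^{-2}\,(d^{-1}+\eta^2),$$
*where $C$ depends only on $m$ and $U$.*

*Proof.* Fix a block $I$, a cycle $\pi$ on it, and a unit vector $u\in V_I$ with $Pu\ne0$. Choose a set $J$ of $r+1$ items outside $I$ and a cycle $\rho$ on all of $J$.

By general position, $P$ maps $V_J$ bijectively onto $U$. Choose $v\in V_J$ with $Pv=Pu$, and $s\in V_J$ with $s-\rho s=v$. Then $v'f=u'f$ and $\|s\|\le C\|Pu\|$.

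Apply (2) to the sign functions indexed by $s$ and by $\rho s$. In the second expectation, replace $\xi$ with $\rho\xi$, which does not affect $t'Y$. Subtraction gives
$$2\delta_I(u)\ge\bar{\mathrm E}\Big[\big(\operatorname{sgn}(t'Y)-\operatorname{sgn}(t'Y-u'f)\big)\big(\operatorname{sgn}(s'Y)-\operatorname{sgn}(s'Y-u'f)\big)\Big].$$
Each factor is zero or has the sign of $u'f$, so the product is non-negative, whatever the sign of the loading. It equals 4 when $t'Y$ and $s'Y$ both lie strictly between 0 and $u'f$.

The vectors $t$ and $s$ are orthogonal. In the orthonormal coordinates $t'\xi/\|t\|$ and $s'\xi/\|s\|$, this event is a rectangle of area $(u'f)^2/(\|t\|\|s\|)$ contained in $[-\|f\|,\|f\|]^2$. Its product with the ball of radius $\|f\|$ in the remaining coordinates lies in the ball of H2. Therefore
$$\delta_I(u)\ge\frac c{\|t\|\|s\|}\,\bar{\mathrm E}\Big[\gamma\frac{(u'f)^2}{\|f\|^2}\Big]\ge c\kappa\|Pu\|\ge c\kappa\sin\angle(u,u_I).$$
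The replaced targets change each $\Delta_{\pi,g}(u)$ by at most $4\eta$. Hence (9) holds with $\varepsilon+4\eta$ in place of $\varepsilon$, and (3) completes the proof. □

### 3.4. Practical considerations

Theorem 2 only uses the sign functions of $\mathcal G_I$. If the others are dropped and $r=1$, $m=5$, the criterion is a step function on a circle with $O(d)$ jumps, and it can be minimized by sorting.

Hypothesis H3 enters Theorem 1 only through (4). That inequality also holds when, in suitable units, $\bar{\mathrm E}\|f\|^2$ is bounded and each target has i.i.d. uncentred residues, independent of $f_k$, with uniformly bounded densities and variances. To see this, condition on $f$ and on the residues in $I$, and integrate over the two added items.

We have not optimized the constants or their dependence on $m$, and we report no numerical tests.

## 4. Impossibility with fewer than $r+4$ items

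Since $r<n\le m-1$, the remaining cases are $m=r+2$ and $m=r+3$.

**Theorem 3.** *Let $m\in\{r+2,r+3\}$. Almost every $r$-dimensional subspace $U$ of $V$ has a neighbourhood with the following property. To each $\tilde U$ in this neighbourhood corresponds a model of i.i.d. pairs $(f_k,\xi_k)\in\tilde U\times V$ such that:*

*(i) H1–H3 hold, and the density of $(f_k,\xi_k)$ lies between two positive multiples of a Gaussian density;*

*(ii) the law of $T_k$ is the same for all $\tilde U$.*

*Furthermore, let $X$ be any design of rank $n>r$ whose span contains such a $U$. No estimator based on $X,Y_1,\dots,Y_d$ converges in probability to the pattern space in all models that satisfy H1–H3 with constants independent of $d$.*

By exchangeability, the residues in (i) have conditional mean zero and conditional covariance proportional to the identity on $V$. The failure thus occurs with white residues.

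Until the last part of the proof, take $m=r+3$ and put $N=\dim V=r+2$. Let the columns of $F$ be an orthonormal basis of $U$.

### 4.1. The logarithmic transform

Let $\mathbb X=\mathbb R^r\times V$, with points $x=(a,y)$ and $\theta=(z,t)$. Let $\sigma$ be the uniform probability on its unit sphere. For a smooth even function $q$ on this sphere, put
$$\Phi_q(\theta)=\int\log|\theta'x|\,q(x)\,d\sigma(x).$$
Let $\mathcal F$ be the space of smooth even functions on $\mathbb X\setminus\{0\}$ such that $\Phi(\lambda\theta)=\Phi(\theta)+c_\Phi\log\lambda$ for all $\lambda>0$ and some constant $c_\Phi$. It carries the usual $C^\infty$ topology.

**Lemma 2.** *Each $\Phi\in\mathcal F$ equals $\Phi_q$ plus a constant, for a unique smooth even $q=q_\Phi$. The map $\Phi\mapsto q_\Phi$ is linear and continuous, and $\int q_\Phi\,d\sigma=c_\Phi$. Also, two even probability measures on a sphere are equal if their logarithmic transforms differ by a constant.*

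*Proof.* On the sphere of $\mathbb R^\ell$, the kernel $\log|\theta'x|$ multiplies the spherical harmonics of degree $2j\ge2$ by
$$\frac{(-1)^{j-1}(j-1)!\,\Gamma(\ell/2)}{2\,\Gamma(j+\ell/2)}.$$
This follows by differentiating at $p=0$ the Funk–Hecke multipliers of $|\theta'x|^p$ [14]. These numbers are non-zero and of order $j^{-\ell/2}$. Smooth functions are those with rapidly decreasing harmonic components. The component of degree zero is determined by the total mass, and the assertions follow. □

If $(a,y)$ has angular density $q$, then $\Phi_q(F'\pi t,t)$ is, up to a constant, the expectation of $\log|(\pi t)'(Fa+\pi y)|$. The data therefore see $\Phi_q$ only on the graphs $z=F'\pi t$. We shall move $F$ while preserving the values on these graphs. The difficulty lies where two graphs cross.

### 4.2. Crossings of the graphs

For a partition $\mathcal P$ of the items, let $V_{\mathcal P}$ be the space of vectors that sum to zero on each class. The range of $\pi-\rho$ is $V_{\mathcal P}$, where the classes are the cycles of $\rho\pi^{-1}$. Call the unordered pair $\{\pi,\rho\}$ *critical* if there are at most two cycles.

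**Lemma 3.** *For almost every $U$:*

*(i) $F'$ is injective on $V_{\mathcal P}$ whenever $\mathcal P$ has at least three classes;*

*(ii) for each critical pair, $F'(\pi-\rho)$ maps $V$ onto $\mathbb R^r$, so that its kernel $\Pi_{\pi\rho}$ is a plane. These planes are distinct, and none is contained in a hyperplane $\{t_i=t_j\}$.*

*Proof.* There are finitely many requirements, each expressed by lower bounds on ranks of matrices whose entries are affine in $F$. It suffices to meet each requirement for one $U$. For (i), this is possible because $\dim V_{\mathcal P}\le r$.

For (ii), let $A=\pi-\rho$ and $B=\pi_1-\rho_1$ come from distinct critical pairs. Suppose that $At$ and $Bt$ are dependent for every $t$. Since $A$ has rank at least two, $B$ is a scalar multiple of $A$. The entries force $B=\pm A$, and we may take $B=A$.

Then $\pi_1=\pi$ and $\rho_1=\rho$ on every row where $\pi$ and $\rho$ differ. There is at most one other row, because a permutation of $m\ge4$ items with at most two cycles has at most one fixed point. That row is determined by the others, so the pairs coincide, a contradiction.

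We can thus choose $t\in V$ with distinct coordinates such that $At$ and $Bt$ are independent. Choose $v\in V$ outside their span, and outside the range of $A$ if this range is not $V$. Let $U$ be the orthogonal complement in $V$ of $\operatorname{span}(At,v)$. Then $F'A$ is onto, $F'At=0$ and $F'Bt\neq0$, as required. □

Fix such a $U$. Let $\mathcal L$ be the union of the intersections of each plane $\Pi_{\pi\rho}$ with the other planes and with the hyperplanes $\{t_i=t_j\}$. It is a finite union of lines through the origin. It contains every vector of $V$ with only two distinct coordinates, since such a vector is fixed by a permutation with two cycles.

Let $\mathcal B$ be the linear subspace of the $\Phi\in\mathcal F$ that satisfy the following conditions.

**(a)** For $t$ in some conic neighbourhood of $\mathcal L\setminus\{0\}$, the value $\Phi(z,t)$ does not depend on $z$ in the region $\|z\|\le2\|t\|$.

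**(b)** For each critical pair, $\Phi(F'\pi t,t)=\Phi(F'\rho t,t)$ for $t$ in some conic neighbourhood of $\Pi_{\pi\rho}\setminus\{0\}$.

**Lemma 4.** *Let $\Phi\in\mathcal B$. For every $\tilde F$ close to $F$ with columns in $V$, there is $\tilde\Phi\in\mathcal F$ with $c_{\tilde\Phi}=c_\Phi$ such that*
$$\tilde\Phi(\tilde F'\pi t,t)=\Phi(F'\pi t,t)\qquad\text{for all }\pi\text{ and all }t\ne0. \tag{10}$$
*Moreover, $\tilde\Phi\to\Phi$ in $\mathcal F$ as $\tilde F\to F$.*

*Proof.* Condition (10) prescribes values at points. It is therefore enough to construct $\tilde\Phi$ near each line $\mathbb R\theta_0$, and to glue finitely many such constructions by a fixed even partition of unity that is homogeneous of degree zero.

Write $\theta_0=(z_0,t_0)$ and $W_0=\{\pi:F'\pi t_0=z_0\}$. On a small enough neighbourhood, and for $\tilde F$ close to $F$, only the permutations in $W_0$ impose a condition. By Lemma 3(i), a non-critical pair in $W_0$ satisfies $\pi t_0=\rho t_0$.

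*Case 1: $W_0$ is empty, or $t_0\in\mathcal L$.* Take $\tilde\Phi=\Phi$, using (a) in the second situation.

*Case 2: $t_0\notin\mathcal L$, and $W_0$ contains a critical pair $\{\pi,\rho\}$.* Then $t_0$ lies on no other critical plane and has distinct coordinates, so $W_0=\{\pi,\rho\}$. Let $G=F'(\pi-\rho)$ and $\tilde G=\tilde F'(\pi-\rho)$, and let $G^+:\mathbb R^r\to V$ be a right inverse of $G$. Put $B=\mathrm{Id}+G^+(\tilde G-G)$, so that $GB=\tilde G$. The linear map
$$M(z,t)=(z-\tilde F'\pi t+F'\pi Bt,\;Bt)$$
tends to the identity, and sends the two graphs of $\tilde F$ to the corresponding graphs of $F$. Let $L(z,t)=\Phi(F'\pi t,t)$. By (b), $\Phi-L$ vanishes on both graphs of $F$ near $\theta_0$. Take $\tilde\Phi=L+(\Phi-L)\circ M$.

*Case 3: $t_0\notin\mathcal L$, and $W_0$ is non-empty with no critical pair.* Fix $\rho\in W_0$, and let $\mathcal P$ be the partition into level sets of $\rho t_0$. It has at least three classes. For every $\pi\in W_0$, the permutation $\pi\rho^{-1}$ fixes $\rho t_0$, so $(\pi-\rho)t\in V_{\mathcal P}$ for all $t$.

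By Lemma 3(i), the restriction of $\tilde F'$ to $V_{\mathcal P}$ has a left inverse $B$, which stays bounded as $\tilde F\to F$. Take
$$\tilde\Phi(z,t)=\Phi\Big(z+(F-\tilde F)'\big[\rho t+B(z-\tilde F'\rho t)\big],\;t\Big).$$
At $z=\tilde F'\pi t$, the square bracket equals $\pi t$, which gives (10). □

### 4.3. Existence of a positive density

**Lemma 5.** *There is $\Phi\in\mathcal B$ with $q_\Phi>0$ everywhere.*

*Proof.* Suppose not. The set $\{\Phi:q_\Phi>0\}$ is open and convex. By the Hahn–Banach theorem, there is a continuous linear functional $\nu$ on $\mathcal F$ that vanishes on $\mathcal B$ and is positive on this set.

We extend $\nu$ to functions that have the same smoothness, evenness and scaling but are only defined for $t\neq0$. Take a smooth even cutoff $\chi$, homogeneous of degree zero, equal to 1 on $\|z\|\le2\|t\|$ and to 0 on $\|z\|\ge3\|t\|$. Set
$$\nu(\Phi)=\nu\big(\chi\Phi+(1-\chi)c_\Phi\log\|\theta\|\big).$$
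This agrees with the original $\nu$ on $\mathcal F$, because the difference of the two arguments belongs to $\mathcal B$. The extension is continuous and vanishes on every function satisfying (a) and (b).

*Step 1: positive measures.* For $a\in\mathbb R^r$ and a real Schwartz function $\psi$ on $V$, put $\hat\psi(t)=\int e^{it'y}\psi(y)\,dy$ and
$$\Phi_{a,\psi}(z,t)=\int\log|z'a+t'y|\,\psi(y)\,dy=\int_0^\infty\Big[e^{-s}\hat\psi(0)-\operatorname{Re}\big(e^{isz'a}\hat\psi(st)\big)\Big]\frac{ds}s. \tag{11}$$
The second expression uses $\log|x|=\int_0^\infty(e^{-s}-\cos sx)\,ds/s$. It shows that $\Phi_{a,\psi}$ is jointly smooth in $(a,z,t)$ for $t\ne0$, and continuous in $\psi$. Hence $\mu_a(\psi)=\nu(\Phi_{a,\psi})$ defines tempered distributions that depend smoothly on $a$.

Let $\beta$ and $\psi$ be non-negative, smooth and compactly supported. Polar coordinates show that $\int\beta(a)\Phi_{a,\psi}\,da$ equals $\Phi_q$ plus a constant, where
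$$q(a,y)=c\int_{\mathbb R}\beta(sa)\psi(sy)\,|s|^{r+N-1}\,ds\ge0.$$
Thus $\int\beta(a)\mu_a(\psi)\,da\ge0$, and each $\mu_a$ is a positive measure. If $\beta(0)\psi(0)>0$, then $q>0$ and the inequality is strict. We obtain a contradiction by proving that every $\mu_a$ vanishes.

*Step 2: growth.* The function $\Phi_{0,\psi}$ does not depend on $z$, so $\mu_0=0$. For compactly supported $\psi\ge0$, the smooth non-negative function $a\mapsto\mu_a(\psi)$ therefore has zero gradient at 0. By linearity and density,
$$\nabla_a\mu_a(\psi)\big|_{a=0}=0\qquad\text{for every Schwartz function }\psi. \tag{12}$$
A change of variables in (11), together with $\nu(1)=0$, gives $\mu_a(\psi(\cdot/R))=R^N\mu_{a/R}(\psi)$. Choose a compactly supported $\psi\ge0$ that is at least 1 on the unit ball. Since $\mu_{a/R}(\psi)=O(R^{-2})$,
$$\mu_a\{\|y\|\le R\}=O(R^{N-2})\qquad(R\to\infty). \tag{13}$$

*Step 3: the Fourier transform of $\mu_a$ is supported on $\mathcal L$.* Let $\phi$ be a smooth odd function on $V\setminus\{0\}$, homogeneous of degree $-1$. Take $\hat\psi(t)=i\phi(t)\zeta(\|t\|)$, where $\zeta$ is smooth, compactly supported in $(0,\infty)$, and satisfies $\int\zeta(s)\,ds/s=1$. Then $\psi$ is real, and (11) gives
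$$\partial_{a_l}\Phi_{a,\psi}\big|_{a=0}=z_l\,\phi(t).$$
By (12), $\nu(z'\phi(t))=0$ for every $\mathbb R^r$-valued function $\phi$ of this type.

Now let $\Phi$ be smooth for $t\neq0$, even and homogeneous of degree zero. Suppose that it vanishes whenever $t$ lies in an open symmetric conic neighbourhood $\mathcal N$ of $\mathcal L\setminus\{0\}$. For each critical pair, define
$$\phi_{\pi\rho}(t)=\int_0^1\nabla_z\Phi\big(\lambda F'\pi t+(1-\lambda)F'\rho t,\;t\big)\,d\lambda.$$
This function is odd, homogeneous of degree $-1$, and zero on $\mathcal N$. It satisfies
$$\Phi(F'\pi t,t)-\Phi(F'\rho t,t)=\big(F'(\pi-\rho)t\big)'\phi_{\pi\rho}(t).$$

The sets $\Pi_{\pi\rho}\setminus\mathcal N$ meet the unit sphere in disjoint compact sets. Using cutoffs, we can thus form a single $\phi$ that vanishes on $\mathcal N$ and equals $\phi_{\pi\rho}$ near each $\Pi_{\pi\rho}\setminus\{0\}$. Then $\Phi-z'\phi(t)$ satisfies (a) and (b), so $\nu(\Phi)=0$.

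By (11), this applies to $\Phi_{a,\psi}$ whenever $\hat\psi$ has compact support disjoint from $\mathcal L$. Hence $\operatorname{supp}\hat\mu_a\subset\mathcal L$.

*Step 4: the measures vanish.* Let $\psi$ be a Schwartz function whose Fourier transform has compact support meeting only one line of $\mathcal L$. The Fourier transform of $w=\mu_a*\psi$ is compactly supported on that line. By the structure theorem for distributions supported on a subspace [12, Theorem 2.3.5], $w$ is a polynomial in the $N-1$ orthogonal coordinates, with coefficients depending smoothly on the remaining coordinate.

If $w\neq0$, it follows that $\int_{\|y\|\le R}|w|\ge cR^{N-1}$ for large $R$. But (13) and the rapid decay of $\psi$ bound this integral by $O(R^{N-2})$. Hence $w=0$, and $\hat\mu_a$ is supported at the origin. The measure $\mu_a$ then has a polynomial density, which is zero by (13). □

### 4.4. Proof of Theorem 3

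Take $\Phi$ from Lemma 5, scaled so that $c_\Phi=1$. For $\tilde U$ close to $U$, choose an orthonormal basis $\tilde F$ close to $F$, and take $\tilde\Phi$ from Lemma 4. By Lemma 2, $\tilde q=q_{\tilde\Phi}$ is a positive probability density when $\tilde U$ is close enough.

Draw $x=(a,y)$ with density $\tilde q(x/\|x\|)\varphi(x)$, where $\varphi$ is the standard Gaussian density on $\mathbb X$. Independently, draw a uniform permutation $\pi$. Set $f=\tilde Fa$ and $\xi=\pi y$. This pair is exchangeable in the sense of H1, and its density lies between two positive multiples of a Gaussian density. Hypotheses H2–H3 follow, which proves (i).

For a unit vector $t\in V$, equation (10) gives
$$\mathrm E\log|t'T|=\frac1{m!}\sum_\pi\tilde\Phi(\tilde F't,\pi^{-1}t)+\text{const}=\frac1{m!}\sum_\pi\Phi(F't,\pi^{-1}t)+\text{const},$$
where the constants do not depend on $t$. The law of $T$ is even, so Lemma 2 proves (ii).

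For $m=r+2$, delete one item from the preceding models and centre again. The new normalized target is a function of the old one, so (ii) is preserved. Exchangeability and the Gaussian bounds are preserved as well. By Fubini's theorem, almost every $U$ on $r+2$ items is obtained in this way from a space satisfying Lemma 3, and its neighbours are obtained from neighbours of that space.

It remains to treat the raw targets. Since $n>r$, we can choose a neighbour $\tilde U\ne U$ inside $\operatorname{col}(X)$. By (ii), the corresponding targets $Y$ and $\tilde Y$ can be coupled so that they have the same direction.

In both models, multiply the $k$th pair by $s_k$, where the $\log s_k$ are independent and uniform on $[0,2^kb]$. The total variation distance between the two laws of the $k$th target is at most
$$2^{-k}b^{-1}\,\mathrm E\big|\log\|Y\|-\log\|\tilde Y\|\big|.$$
This expectation is finite. For large $b$, the laws of the two infinite sequences are therefore at distance less than $1/2$.

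For each fixed sequence $(s_k)$, both models satisfy H1–H3 with unchanged constants. An estimator that converged in all of them would also converge under the two mixtures, by dominated convergence. It would then distinguish the mixtures with error probabilities tending to zero, which is impossible. □

## 5. Relation with reduced-rank regression methods

Let $r=1$, let $T$ be the matrix with columns $T_k$, and let $P_X$ project on $\operatorname{col}(X)$. The pattern fitted in [6] is the leading eigenvector of $P_XTT'P_X$. We show that it can be inconsistent even with i.i.d. residues.

Let $f\in\operatorname{col}(X)$ be a unit vector with at least three distinct coordinates. Let $c_i$ be the centred $i$th basis vector, and put
$$h=\sum_{i=1}^m\frac{c_i}{\|f+c_i\|^2}.$$
Here $\|f+c_i\|^2=2+2f_{(i)}-1/m$, where $f_{(i)}$ is the $i$th coordinate of $f$. Its reciprocal is a strictly convex function of $f_{(i)}$, so $h\notin\mathbb Rf$. Thus $P_Xh\notin\mathbb Rf$ when $n=m-1$, and also for almost every regressor space of dimension $n\ge2$ that contains $f$.

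**Proposition 1.** *Let $m\ge3$ and assume $P_Xh\notin\mathbb Rf$. There is a model satisfying H1–H3, with $f_k=f$ and i.i.d. uncentred residues, in which the pattern fitted in [6] almost surely stays at a positive distance from $\mathbb Rf$ as $d\to\infty$.*

*Proof.* First take Bernoulli residues with parameter $p$, and put $\Sigma=\mathrm E\,T_1T_1'$. Since
$$\frac{f'(f+c_i)}{\|f+c_i\|^2}=\frac12+\frac1{2m\|f+c_i\|^2}\qquad\text{and}\qquad\sum_ic_i=0,$$
expanding in the number of non-zero residues gives, for a scalar $\lambda_p$,
$$\Sigma f=\lambda_pf+\frac p{2m}\,h+O(p^2).$$
For small $p>0$, the vector $f$ is therefore not an eigenvector of $P_X\Sigma P_X$.

The target never vanishes, because $f$ has three distinct values and the residue at most two. By continuity, the conclusion persists when a small independent Gaussian variable is added to each residue. Hypotheses H1–H3 then hold. Finally, $TT'/d\to\Sigma$ almost surely, so every limit point of the fitted unit pattern is an eigenvector of $P_X\Sigma P_X$. □

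When $n=m-1$, the same example applies to a family of other weightings. Let $S$ be the diagonal matrix of the norms $\|Y_k\|$, and use the weight matrix $S^{-1}\omega(T'T)S^{-1}$, where $\omega$ is a positive function. This includes the ridge-regularized canonical weighting. The fitted pattern is the leading eigenvector of $TT'\omega(TT')$. Whenever it is unique up to sign, it is an eigenvector of $TT'$, and so it stays away from $f$ as well.

## 6. Conclusion

Under H1–H3, adding targets compensates for a fixed number of items exactly when $m\ge r+4$. At or above this number, z-scores give the parametric rate. Below it, no method is consistent over the model. For a rank-one pattern with distinct coordinates, five items suffice under H1–H2 alone, and four do not suffice in general.

Two questions remain. For $r\ge2$, we do not know whether H3 can be dropped when $r+4\le m\le2r+2$. Also, the residues constructed in Theorem 3 are exchangeable and white, but need not come from independent variables. Theorems 1 and 2 cover independent residues, but we have not shown that $r+4$ items remain necessary in that smaller model.
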